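# One Ratio, Up to a Point: Exact Error Exponents and the Limits of Teacher Selection for Two-Layer ReLU Students

Claude

*Autonomous unpublished manuscript*

## Abstract

A student trained on a weak teacher's labels can outperform the teacher even after memorizing all of its mistakes. Recent work proves this for a two-layer ReLU network whose teacher partly knows a hard feature, and proposes choosing teachers by the ratio $R$ of correctly to incorrectly labeled feature strength. We determine how far both can be pushed in the same orthogonal-feature, high signal-to-noise model, with $n$ samples in dimension $d\gg n^2$.

For a fixed teacher and strength distribution, we compute the exact exponent of the final test error. At width at least $d/n$, it is an explicit constant times $d/n$. For such wide students, the constant is an increasing function of $R$ up to an explicit critical ratio $R_*$. Above $R_*$, if the strengths have a positive density, no finite list of strength-weighted accuracies determines it. Selecting by $R$ loses at most a factor $\kappa^2$ in the exponent, where $\kappa$ is the ratio of the largest to the smallest strength, and this order is attained.

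We then let $\kappa$ grow while keeping the faintest feature above the standard benign-overfitting threshold. If $\kappa\ll\sqrt{d/n}$, empirical ratios exceeding one by a constant still give a wide student vanishing error. If $\sqrt{d/n}\ll\kappa\ll n$, we construct a teacher with vanishing error whose student is at chance on hard samples. A second teacher, with constant error and half the ratio, yields a student with vanishing error.

## 1 Introduction

Weak-to-strong generalization (W2S) is the observation that a model can become more accurate than the supervisor that labeled its data (Burns et al., 2024). It makes the choice of supervisor delicate, because the student does not inherit all mistakes equally.

Anonymous (2027) studies this choice through a teacher that recognizes an easy feature and only partly recognizes a hard one. That paper shows that a two-layer ReLU student fits every weak label and still has test error at most $1/\mathrm{poly}(d)$. Its analysis is organized around the correct-to-flipped strength ratio $R$, and its experiments suggest that $R$ selects teachers better than accuracy does.

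The error bound, however, has the same form for every admissible teacher and comes with no lower bound. It cannot show that one teacher is better than another. We ask *what the student's error actually is, and when $R$ predicts it*.

The answer comes from the way memorization treats strong features. A correctly labeled sample stops contributing once the hard feature alone gives it a large margin. A flipped sample keeps contributing, and it opposes the feature more the stronger the feature is. Below a critical ratio, every hard sample contributes and the teacher enters only through $R$. Above it, the location of the mistakes matters.

**Main contributions.**

- **The exact error exponent.** For a fixed teacher, we prove matching upper and lower bounds, including the leading constant, under the parameter conditions of Anonymous (2027) (Theorem 1).
- **A critical ratio for teacher selection.** The ratio orders two teachers correctly whenever one of them has $R\le R_*$. For wide students and strengths with a positive density, it fails in every interval above $R_*$. Its worst-case loss in the exponent is $\Theta(\kappa^2)$ (Theorem 2).
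- **A threshold on the range of strengths.** For wide students with sufficiently small input noise, the guarantee survives for $\kappa\ll\sqrt{d/n}$. For $\sqrt{d/n}\ll\kappa\ll n$, accuracy and $R$ can both prefer a teacher whose student is at chance on hard samples (Theorem 3).

**Related work.** The easy/hard feature model comes from Shin et al. (2025) and Oh et al. (2025). Kou et al. (2023) locate the benign-overfitting threshold of ReLU networks with a single feature strength, with unspecified constants in the error exponent. Li & Cai (2026) show that accuracy can misjudge a supervisor for learners that are linear in the labels under squared loss. Our student is nonlinear in the labels, and this is what produces the critical ratio.

Two ingredients of our answer are known for linear classifiers. Shamir (2022) shows that a max-margin classifier with high-dimensional noise minimizes a squared hinge loss on its remaining coordinates. Following Long & Servedio (2010), he also shows that this loss can select a bad direction. In our counterexample the hard feature has the right sign, and the failure is one of scale. Hashimoto et al. (2025) show that, under label noise, the error bound at large signal is governed by $d/n$. See also Tsigler et al. (2025) and, for leaky ReLU networks, Hashimoto (2025). We treat a ReLU network after polynomially many steps, whose decision boundary is nonlinear. The range $R\le R_*$ is an instance of support vector proliferation (Muthukumar et al., 2021).

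Our proofs use the signal–noise decomposition of Cao et al. (2022). They adapt the activation, monotone-update and loss-monotonicity arguments of Anonymous (2027), and a finite-time form of the residual argument of Soudry et al. (2018). We prove all of these steps in the form we need.

## 2 Problem Setup

**Notation.** Limits are taken as $d\to\infty$, and $a\ll b$ means $a=o(b)$. We write $\phi(u)=u_+=\max(u,0)$ and $g(u)=1/(1+e^u)$, and $\Phi$ for the standard normal CDF.

**Data and features.** Each class $k\in\{\pm1\}$ has an easy feature $\boldsymbol\mu_k$ and a hard feature $\boldsymbol\nu_k$. These four vectors are orthonormal in $\mathbb R^d$, and $\boldsymbol P_\perp$ projects onto their orthogonal complement.

**Definition 1** (Data distribution). Independently draw a uniform label $y$, a strength $\alpha\sim P_\alpha$, noise $\boldsymbol\xi\sim\mathcal N(0,\sigma_p^2\boldsymbol P_\perp)$, and a type. The input $\boldsymbol X$ consists of $\boldsymbol\xi$ and two signal patches:

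- $(\boldsymbol\mu_y,\boldsymbol\mu_y)$ with probability $p_E$ (easy-only);
- $(\boldsymbol\mu_y,\alpha\boldsymbol\nu_y)$ with probability $p_O$ (overlap);
- $(\alpha\boldsymbol\nu_y,\alpha\boldsymbol\nu_y)$ with probability $p_H$ (hard-only).

The type probabilities are fixed, with $p_E,p_H>0$. The support of $P_\alpha$ has endpoints $0<\alpha_{\min}\le\alpha_{\max}<1$, and $\kappa=\alpha_{\max}/\alpha_{\min}$.

**Weak supervision.** The weak label is $\tilde y=zy$, with $z\in\{\pm1\}$.

**Definition 2** (Teacher). Easy-only and overlap samples have $z=1$. A hard-only sample is flipped ($z=-1$) with probability $q(\alpha)$, independently of $y$ and $\boldsymbol\xi$. The function $q:[\alpha_{\min},\alpha_{\max}]\to[0,1/2]$ is continuous and nonincreasing. The teacher is *regular* if $q$ does not depend on $d$ and $0<q<1/2$.

This reparametrizes the teacher of Anonymous (2027), where $q(\alpha)=1-F_\epsilon(2\alpha b_h)$ for a symmetric noise CDF $F_\epsilon$. Every teacher covered by that paper's Theorems 1–3 is regular. Conversely, every regular $q\in C^1$ with $q'<0$ is covered: take $b_h=1/2$ and extend $1-q$ piecewise linearly to a symmetric CDF on $[-1,1]$.

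The teacher's ratio is
$$R=\frac{\mathbb E[\alpha(1-q(\alpha))]}{\mathbb E[\alpha q(\alpha)]}.$$
The *empirical ratio* of a class is the total strength of its correct hard-only training samples divided by that of its flipped ones.

**Student model.** On one patch the student computes
$$F_{\boldsymbol W}(\boldsymbol x)=\frac1m\sum_{k=\pm1}\sum_{j=1}^m k\,\phi(\langle\boldsymbol w_{k,j},\boldsymbol x\rangle),$$
and $F_{\boldsymbol W}(\boldsymbol X)$ is the sum over the three patches.

**Training and evaluation.** The weights start as independent $\mathcal N(0,\sigma_0^2\boldsymbol I_d)$ vectors. We run $T$ steps of gradient descent with step size $\eta$ on $\frac1n\sum_i\ell(\tilde y_iF_{\boldsymbol W}(\boldsymbol X_i))$, where $\ell(u)=\log(1+e^{-u})$ and the $n$ samples are independent. The test error is
$$\mathrm{Err}=\Pr_{(\boldsymbol X,y)}\big(yF_{\boldsymbol W^{(T)}}(\boldsymbol X)<0\big).$$
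Limits of random quantities are in probability over the training set and initialization.

## 3 Main Results

**Parameter conditions.** All results assume the following conditions, which hold in the setting of Anonymous (2027).

- **(P1)** $n=\Omega(\log d)$ and $n\ll\sigma_0\sigma_pd/\log^2d$.
- **(P2)** $\log d\ll m\le\mathrm{poly}(d)$ and $0<\eta\le m/2$.
- **(P3)** $\sigma_0(1+\sigma_p\sqrt d)\log d\to0$.
- **(P4)** $n\gg\sigma_p^2d$.
- **(P5)** $mn/(\eta\sigma_p^2)\le T\le\mathrm{poly}(d)/\eta$.

We call the student *wide* if also $m\ge d/n$. Put
$$\gamma=\frac{\eta\sigma_p^2d}{2mn},\qquad L=\log(\gamma T).$$
The conditions give $\gamma\to0$, $e^L\ge d/2$, $L\asymp\log d$ and $n\ll\sqrt d/\log^3d$.

### 3.1 The Exact Error of the Final Student

For a regular teacher, take expectations over hard-only samples and define
$$\Psi(\theta)=\mathbb E(1-z\alpha\theta)_+^2,\qquad \theta_*=\arg\min\Psi,\qquad \Psi_*=\Psi(\theta_*),\qquad V=\frac{\theta_*^2}{\Psi_*}.$$
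The function $\Psi$ is convex and $C^1$, is strictly convex on $[0,\infty)$, and has $\Psi'(0)<0<\Psi'(1/\alpha_{\min})$. Hence $\theta_*$ is unique and lies in $(0,1/\alpha_{\min})$. We call $V$ the teacher's *value*.

Let $a_k^{(t)}$ and $b_k^{(t)}$ be the projections of $\frac1m\sum_j(\boldsymbol w_{k,j}^{(t)}-\boldsymbol w_{k,j}^{(0)})$ onto $\boldsymbol\mu_k$ and $\boldsymbol\nu_k$.

**Theorem 1** (Exact error exponent). *Fix $P_\alpha$ and a regular teacher.*

**(a)** *With probability tending to one, the final student fits every weak label. Moreover, $2b_k^{(T)}/L\to\theta_*$ for both classes.*

**(b)** *The test error satisfies*
$$-\log\mathrm{Err}=(1+o(1))\,\frac{\alpha_{\min}^2\theta_*^2}{\Psi_*+\iota}\cdot\frac{d}{np_H},\qquad \iota=\frac{2\sigma_0^2\sigma_p^2d^2}{mnp_HL^2}.$$
*For a wide student $\iota\to0$, so $-\log\mathrm{Err}=(1+o(1))\,\alpha_{\min}^2Vd/(np_H)$.*

**(c)** *For a wide student and fixed $\lambda>0$, the error on hard-only test inputs whose strength is set to $\lambda\sqrt{np_H/d}$ tends to $\Phi(-2\lambda\sqrt V)$.*

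Here $\theta_*$ measures the learned hard feature, $\Psi_*$ the memorized noise, and $\iota$ the initialization. Part (c) shows that the same value $V$ governs errors of constant size on faint test inputs.

**Remark 1** (A Gaussian approximation gives the wrong exponent). Extrapolating (c) to constant strengths gives twice the exponent in (b). Typical test noise activates half of the neurons of each class. The rare noise that causes an error can activate nearly all neurons of the wrong class.

### 3.2 The Critical Ratio for Teacher Selection

By Theorem 1, wide students are ordered by their teachers' values. For $\kappa>1$ define
$$R_*=\frac{\alpha_{\max}\mathbb E\alpha+\mathbb E\alpha^2}{\alpha_{\max}\mathbb E\alpha-\mathbb E\alpha^2}.$$
A *weighted accuracy* is a statistic $\mathbb E[w(\alpha)(1-q(\alpha))]$ with $w$ bounded and measurable. Accuracy corresponds to $w=1$, and $R$ is an increasing function of the case $w=\alpha$.

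**Theorem 2** (Critical ratio). *Fix $P_\alpha$ with $\kappa>1$, and consider regular teachers.*

**(a)** *If $R\le R_*$, then*
$$V=\frac{r^2}{\mathbb E\alpha^2\,(\mathbb E\alpha^2-r^2)},\qquad r=\frac{R-1}{R+1}\,\mathbb E\alpha .$$
*If $R_{\mathsf A}>R_{\mathsf B}$ and $R_{\mathsf B}\le R_*$, then $V_{\mathsf A}>V_{\mathsf B}$. In this case $\mathrm{Err}_{\mathsf A}/\mathrm{Err}_{\mathsf B}\to0$, whether or not the student is wide.*

**(b)** *Suppose $P_\alpha$ has a positive density on $[\alpha_{\min},\alpha_{\max}]$. Take any nonempty open interval $I\subset(R_*,\infty)$ and any finite list of weighted accuracies. There are two teachers with the same ratio in $I$ that agree on the whole list and have different values. There are also two teachers with ratios in $I$ for which accuracy and $R$ both strictly prefer the one of smaller value.*

**(c)** *If $R_{\mathsf A}\ge R_{\mathsf B}$, then $V_{\mathsf A}\ge V_{\mathsf B}/\kappa^2$. As $\kappa\to\infty$, there are two-point distributions $P_\alpha$ and teachers with $R_{\mathsf A}>R_{\mathsf B}$ and $V_{\mathsf A}=(27+o(1))V_{\mathsf B}/\kappa^2$.*

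Part (a) proves the selection rule of Anonymous (2027) in an explicit range, and part (b) shows that the range cannot be enlarged. The teachers constructed in (b) and (c) satisfy all of that paper's assumptions.

**Remark 2** (The saturation point). The early saturation level $\widehat b$ of Anonymous (2027) solves, in the population, $\mathbb E[\alpha g(2\alpha\widehat b)]=\mathbb E\alpha/(1+R)$. It increases with $R$, so it misorders the same pairs of teachers.

### 3.3 How Widely Strengths May Vary

We now fix $\alpha_{\max}$ and allow $P_\alpha$, $\kappa$ and $q$ to depend on $d$. To exclude failures caused only by an undetectable feature, we assume
$$n\alpha_{\min}^4\gg\sigma_p^4d. \tag{1}$$
This is the benign-overfitting condition of Kou et al. (2023), written for the faintest feature.

**Theorem 3** (Threshold on the range of strengths). *Suppose the student is wide and (1) holds.*

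**(a)** *Let $\kappa\ll\sqrt{d/n}$. If, for a constant $c>0$, both empirical ratios exceed $1+c$ with probability tending to one, then $\mathrm{Err}\to0$.*

**(b)** *Let $\sqrt{d/n}\ll\kappa\ll n$, and take any $q_0\to0$ with $\kappa q_0\gg\sqrt{d/n}$. Let $P_\alpha$ put mass $1/(8\kappa q_0)$ on $\alpha_{\max}$ and the rest on $\alpha_{\min}$. With probability tending to one, the students of both teachers below fit all their weak labels. Their test errors have the following limits.*

| Teacher | $q(\alpha_{\min})$ | $q(\alpha_{\max})$ | Teacher's hard-only error | $R$ | Student's $\mathrm{Err}$ |
|---|---|---|---|---|---|
| $\mathsf A$ | $q_0$ | $q_0$ | $\to0$ | $\sim1/q_0$ | $\to p_H/2$ |
| $\mathsf B$ | $1/4$ | $0$ | $\to1/4$ | $\sim1/(2q_0)$ | $\to0$ |

**Why the more accurate teacher fails.** Teacher $\mathsf A$ flips a few strong samples. To fit one of them, the student must memorize enough noise to cancel its own hard-feature response, and this caps the response at $O(L/q_0)$. A faint test input then has margin $O(L/(\kappa q_0))$, below the noise level $L\sqrt{n/d}$. Teacher $\mathsf B$ makes many more mistakes, but they all lie on faint samples, where they are cheap to cancel.

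## 4 Examples

The synthetic experiments of Anonymous (2027) draw strengths uniformly from $[0.25,0.75]$ or $[0.1,0.9]$. The critical ratios are $31/5$ and $113/22$. For a constant flip rate, these correspond to hard-only accuracies of about 86% and 84%.

The hypotheses of Theorem 3(b) hold, up to rounding, for
$$n=d^{0.45},\quad m=d,\quad \eta=d/2,\quad T=2nd,\quad \sigma_p=d^{-1/2},\quad \sigma_0=d^{-0.01},\quad \kappa=d^{1/3},\quad q_0=d^{-0.05}.$$
Thus a teacher with polynomially small error can produce a student with constant error.

## 5 Conclusion

For fixed teachers and wide students in this model, the value $V$ determines the error exponent. The ratio $R$ determines $V$ up to $R_*$, and beyond that point selecting by $R$ can cost a factor of order $\kappa^2$. The empirical version of $V$ needs the same validation data as $R$ and one scalar convex minimization. Appendix A lists the limitations.

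## A Limitations

The results are asymptotic and concern the final iterate of full-batch gradient descent, with one hard feature per class and orthogonal noise. They hold with probability $1-o(1)$, without a rate. The range in Theorem 3(b) is nonempty only when $n\gg d^{1/3}$. Its teachers depend on $d$, so it limits extensions of Anonymous (2027) and does not contradict that paper's theorems. We have not tested $V$ experimentally.

## B Full Proof

Write $\mathcal E_k,\mathcal O_k,\mathcal H_k$ for the easy-only, overlap and hard-only samples of class $k$, and $\mathcal F_k\subset\mathcal H_k$ for the flipped ones. Put
$$x_i=z_i\alpha_i,\qquad u_i=\tilde y_iF(\boldsymbol X_i),\qquad g_i=g(u_i),\qquad s_0=\sigma_0\sigma_p\sqrt d,\qquad s_1=L\sqrt{n/d}.$$
By (P1) and (P3), $s_1\ll s_0\ll1$. We omit the time index when it is clear, write $\Delta$ for a one-step increment, and take $d$ sufficiently large.

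### B.1 A Common Good Event

For a feature $\boldsymbol v$, let $k_v$ be its class and $\pi_v$ the fraction of class-$k_v$ neurons initially active on it. With probability $1-o(1)$, the following hold for all indices.

- **(G1)** $\big|\langle\boldsymbol\xi_i,\boldsymbol\xi_{i'}\rangle/(\sigma_p^2d)-\mathbf 1\{i=i'\}\big|\le C\sqrt{\log d/d}$.
- **(G2)** $|\langle\boldsymbol w^{(0)}_{k,j},\boldsymbol v\rangle|\le C\sigma_0\sqrt{\log d}$ and $|\langle\boldsymbol w^{(0)}_{k,j},\boldsymbol\xi_i\rangle|\le Cs_0\sqrt{\log d}$. Both bounds are $o(1)$. Also $|F_{\boldsymbol W^{(0)}}(\boldsymbol v)|\le\sigma_0\sqrt{\log d/m}$.
- **(G3)** $\pi_v\in[1/3,2/3]$. The empirical CDF over $j$ of $\langle\boldsymbol w^{(0)}_{k,j},\boldsymbol\xi_i\rangle/(\sigma_0\|\boldsymbol\xi_i\|)$ is uniformly within $C\sqrt{\log d/m}$ of $\Phi$.
- **(G4)** $|\mathcal E_k|,|\mathcal H_k|\ge cn$.

These follow from Gaussian and chi-square tail bounds, Chebyshev's inequality, the Dvoretzky–Kiefer–Wolfowitz inequality, and union bounds. We work on this event.

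The lemmas below also assume a majority condition.

**(M)** There are a constant $\beta\in(0,1/2]$ and a cutoff $\bar\alpha$, which may depend on $d$, such that for both classes $\mathcal J_k=\{i\in\mathcal H_k:\alpha_i\le\bar\alpha\}$ contains $\mathcal F_k$ and
$$A_k:=\sum_{i\in\mathcal J_k\setminus\mathcal F_k}\alpha_i\ \ge\ \max\Big\{e^{4\beta}\sum_{i\in\mathcal F_k}\alpha_i,\ cn\alpha_{\min}\Big\}.$$

For a fixed regular teacher, $R>1$, so the law of large numbers gives (M) with $\bar\alpha=\alpha_{\max}$. The constants in Lemmas 1–3 and 5 do not depend on $\alpha_{\min}$.

### B.2 Signal–Noise Decomposition

Let $\gamma_i=\eta\|\boldsymbol\xi_i\|^2/(mn)=(2+o(1))\gamma$, and define
$$S_i^{(t)}=\gamma\sum_{s<t}g_i^{(s)},\qquad \rho_{k,j,i}^{(t)}=\gamma_i\sum_{s<t}g_i^{(s)}\mathbf 1\{\langle\boldsymbol w_{k,j}^{(s)},\boldsymbol\xi_i\rangle>0\},\qquad c_i=\frac1m\sum_j\rho_{\tilde y_i,j,i}.$$
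Then $0\le\rho_{k,j,i}\le3S_i$. Summing the gradient steps gives
$$\boldsymbol P_\perp\big(\boldsymbol w_{k,j}^{(t)}-\boldsymbol w_{k,j}^{(0)}\big)=\sum_ik\tilde y_i\rho^{(t)}_{k,j,i}\frac{\boldsymbol\xi_i}{\|\boldsymbol\xi_i\|^2}. \tag{2}$$

Let $\boldsymbol\Gamma\in\mathbb R^{n\times4}$ have one column per feature. In row $i$, the entries for $(\boldsymbol\mu_{y_i},\boldsymbol\nu_{y_i})$ are $(2,0)$, $(1,\alpha_i)$ or $(0,2x_i)$ for an easy-only, overlap or hard-only sample. The other entries are zero. By homogeneity,
$$u_i=\sum_v\Gamma_{iv}\,k_vF(\boldsymbol v)+\tilde y_iF(\boldsymbol\xi_i). \tag{3}$$

Let $\boldsymbol p^{(t)}\in\mathbb R^{4+n}$ have feature coordinates $p_v\in\{a_k,b_k\}$ and sample coordinates $p_i=S_i$. On this space we use the Euclidean structure and linear forms
$$\|\boldsymbol p\|^2=\sum_v\frac{\sigma_p^2d}{2\pi_v}p_v^2+\sum_ip_i^2,\qquad M_i(\boldsymbol p)=\sum_v\Gamma_{iv}p_v+p_i .$$

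**Lemma 1** (Reduction). *There is $\delta=o(1)$ with the following property. Suppose $t\le T$, and that $\|\boldsymbol p^{(s)}\|\le3L\sqrt n$ and $b_{\pm1}^{(s)}\ge0$ for all $s\le t$. Then at time $t$:*

**(a)** *$\Delta p_v=\frac{\eta\pi_v}{mn}(\boldsymbol\Gamma^\top\boldsymbol g)_v$ and $p_v+k_vF_{\boldsymbol W^{(0)}}(\boldsymbol v)\le k_vF(\boldsymbol v)\le p_v+\delta$.*

**(b)** *$|\Delta c_i-\gamma g_i|\le\delta\gamma g_i$ and $\rho_{-\tilde y_i,j,i}\le\delta$.*

**(c)** *$u_i=\sum_v\Gamma_{iv}p_v+c_i+e_i$ with $|e_i|\le\delta$. Hence $|u_i-M_i(\boldsymbol p)|\le\delta(1+S_i)$.*

*Proof.* (a) A class-$k$ neuron active on $\boldsymbol v$ moves along $\boldsymbol v$ by $kk_v\frac{\eta}{mn}(\boldsymbol\Gamma^\top\boldsymbol g)_v$. An inactive neuron never again moves along $\boldsymbol v$. Easy-feature increments are nonnegative, so $p_v\ge0$ for all four features.

By induction on time, each initially active class-$k_v$ neuron has moved by $p_v/\pi_v\ge0$ and is still active. Each opposite-class neuron is inactive or has moved by $-p_v/\pi_v$, so its output lies between zero and its initial output. With (G2), this proves (a).

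(b) By (2), (G1) and $\sum_iS_i\le3nL$, the other samples change $\langle\boldsymbol w_{k,j},\boldsymbol\xi_i\rangle$ by at most
$$\chi=CnL\sqrt{\log d/d}.$$
By (P1), $\chi\ll s_0$. A class-$\tilde y_i$ neuron whose initial projection exceeds $\chi$ is always active on $\boldsymbol\xi_i$, and one below $-\chi$ never is. By (G3) the active fraction is $1/2+o(1)$, which gives the first claim.

The coefficient $\rho_{-\tilde y_i,j,i}$ grows only while it is below $|\langle\boldsymbol w^{(0)}_{-\tilde y_i,j},\boldsymbol\xi_i\rangle|+\chi=o(1)$. Each step adds at most $\gamma_i=o(1)$, which gives the second claim.

(c) Since $\phi$ is 1-Lipschitz, (2) gives $\tilde y_iF(\boldsymbol\xi_i)=c_i+o(1)$. Combine this with (3) and (a). Summing (b) over time gives $|c_i-S_i|\le\delta S_i$. ∎

Under the same hypotheses, (a) gives, for every $\boldsymbol p'$,
$$\langle\Delta\boldsymbol p,\boldsymbol p'\rangle=\gamma\sum_ig_iM_i(\boldsymbol p'),\qquad \|\Delta\boldsymbol p\|^2\le3\gamma\sum_ig_i,\qquad \frac{\sigma_p^2d}{2\pi_v}p_v=\sum_i\Gamma_{iv}S_i. \tag{4}$$
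The middle bound uses $|\Delta p_v|\le2\eta/m\le1$, which implies $M_i(\Delta\boldsymbol p)\le3$.

### B.3 Hard Feature Growth

**Lemma 2** (Norm bound and growth). *The hypotheses of Lemma 1 hold through time $T$. Moreover,*
$$2b_k^{(T)}\ge\theta_0(L-\log2),\qquad \theta_0=\frac\beta{20}\min\Big\{\frac1{\bar\alpha},\ \frac{\min_kA_k}{\sigma_p^2d}\Big\}.$$

*Proof.* Define $h_0=0$ and $h_{t+1}=h_t+\gamma g(h_t)$. Since $e^{h_{t+1}}-e^{h_t}\ge\gamma/2$, we have $h_T\ge L-\log2$. We prove by induction that, for both classes,
$$\|\boldsymbol p^{(t)}\|\le3L\sqrt n,\qquad 2b_k^{(t)}\ge\theta_0h_t,\qquad D_i^{(t)}:=z_i(c_i^{(t)}-h_t)+\alpha_i\theta_0h_t\le\beta\quad(i\in\mathcal J_k).$$
All three hold at time zero. Assume them through time $t<T$, so that Lemma 1 applies.

*The norm.* For every $u$ we have $g(u)(u-L)\le e^{-L}$. By (4) and Lemma 1(c), each step satisfies
$$\Delta\|\boldsymbol p\|^2\le\gamma\sum_ig_i(2L+4+2\delta S_i)+2\gamma ne^{-L}.$$
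Sum over time, using $\sum_{s\le t}\gamma g_i^{(s)}S_i^{(s)}\le(S_i^{(t+1)})^2/2$ and $\gamma T=e^L$. This gives
$$(1-\delta)\|\boldsymbol p^{(t+1)}\|^2\le(2L+4)\sqrt n\,\|\boldsymbol p^{(t+1)}\|+2n,$$
and therefore $\|\boldsymbol p^{(t+1)}\|\le3L\sqrt n$.

*The bound on $D_i$.* We have $\Delta D_i=z_i(\Delta c_i-\Delta h)+\alpha_i\theta_0\Delta h=O(\gamma)$, so only the case $D_i>\beta/2$ needs an argument. In that case $2b_k\ge\theta_0h_t$ gives
$$z_i(u_i-h_t)\ge D_i-\delta\ge\beta/4 .$$
On $[-1,\infty)$ we have $1/4\le-(\log g)'\le1$. Hence $g_i\le e^{-\beta/16}g(h_t)$ if $z_i=1$, and $g_i\ge e^{\beta/16}g(h_t)$ if $z_i=-1$. In both cases, Lemma 1(b) gives $z_i(\Delta c_i-\Delta h)\le-(\beta/20)\Delta h$. Since $\alpha_i\theta_0\le\beta/20$, it follows that $\Delta D_i\le0$.

*The hard feature.* Samples outside $\mathcal J_k$ contribute nonnegatively to $\Delta b_k$. Therefore $2b_k^{(t+1)}\ge Q(2b_k^{(t)})$, where
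$$Q(y)=y+\frac{4\eta\pi_{\nu_k}}{mn}\sum_{i\in\mathcal J_k}x_i\,g(x_iy+c_i+e_i)$$
and $c_i,e_i$ are frozen at time $t$. Since $|g'|\le1/4$, we have $Q'\ge1-\eta/m>0$. Thus $2b_k^{(t+1)}\ge Q(\theta_0h_t)$.

At $y=\theta_0h_t$, the argument of $g$ is $h_t+z_iD_i+e_i$. By (M), the sum in $Q$ is at least
$$A_k\,g(h_t)\big(e^{-\beta-\delta}-e^{-3\beta+\delta}\big)\ge A_k\,g(h_t)\,\beta/2 .$$
Consequently,
$$Q(\theta_0h_t)\ge\theta_0h_t+\frac{4\pi_{\nu_k}\beta A_k}{\sigma_p^2d}\,\Delta h\ge\theta_0h_{t+1}.\qquad∎$$

### B.4 Fitting All Weak Labels

**Lemma 3** (Final margins). *At time $T$, every $u_i$ is positive, and all but $12n/L$ samples have $u_i\ge L-2\log L$. Moreover, $2a_k^{(T)}\ge(1-o(1))L$.*

*Proof.* We first show that the training loss never increases. Because $\phi$ is monotone and 1-Lipschitz, one step changes $k_vF(\boldsymbol v)$ by $\frac{\eta}{mn}\Lambda_v(\boldsymbol\Gamma^\top\boldsymbol g)_v$ for some $\Lambda_v\in[0,2]$. By (3),
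$$\Delta\boldsymbol u=\boldsymbol K\boldsymbol g+\boldsymbol f,\qquad \boldsymbol K=\frac\eta{mn}\boldsymbol\Gamma\,\mathrm{diag}(\Lambda)\,\boldsymbol\Gamma^\top\succeq0,\qquad \operatorname{tr}\boldsymbol K\le4,$$
where $f_i$ is the change in $\tilde y_iF(\boldsymbol\xi_i)$.

Sample $i$'s own update contributes between $\Delta c_i\ge\gamma g_i/2$ and $2\gamma_ig_i\le5\gamma g_i$ to $f_i$. By (G1), the other samples contribute a vector of norm at most $C\gamma n\sqrt{\log d/d}\,\|\boldsymbol g\|=o(\gamma)\|\boldsymbol g\|$. Hence $\boldsymbol g^\top\boldsymbol f\ge\gamma\|\boldsymbol g\|^2/3$ and $\|\boldsymbol f\|\le6\gamma\|\boldsymbol g\|$. Using $\ell''\le1/4$,
$$\Delta\sum_i\ell(u_i)\le-\boldsymbol g^\top\boldsymbol K\boldsymbol g-\boldsymbol g^\top\boldsymbol f+\tfrac14\|\boldsymbol K\boldsymbol g\|^2+\tfrac14\|\boldsymbol f\|^2\le(9\gamma^2-\gamma/3)\|\boldsymbol g\|^2\le0 .$$

Since $\sum_iS_i^{(T)}\le3nL$, some $t<T$ has $\sum_ig_i^{(t)}\le3nLe^{-L}=o(1)$. At that time all margins are positive, so $\ell(u_i)\le2g_i$. By monotonicity,
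$$\sum_i\ell(u_i^{(T)})\le6nLe^{-L}=o(1),$$
so all final margins are positive. A margin below $L-2\log L$ costs at least $L^2e^{-L}/2$, which bounds the number of such margins by $12n/L$.

Finally, (4) and (P4) give $\sum_{i\in\mathcal E_k}S_i\le C\sigma_p\sqrt d\,\|\boldsymbol p\|=o(nL)$. By (G4), some $i\in\mathcal E_k$ therefore has both $S_i=o(L)$ and $u_i\ge L-2\log L$. Lemma 1(c) for this sample gives the bound on $a_k$. ∎

### B.5 The Final Iterate

**Lemma 4** (Feature and noise at time $T$). *For fixed $P_\alpha$ and a regular teacher, both classes satisfy*
$$2b_k^{(T)}=(\theta_*+o(1))L,\qquad \sum_{i:\tilde y_i=k}\big(c_i^{(T)}\big)^2=(\Psi_*+o(1))\frac{np_H}2L^2 .$$

*Proof.* Let $\theta_k$ minimize $\sum_{i\in\mathcal H_k}(1-x_i\theta)_+^2$. By convexity and the law of large numbers, $\theta_k\to\theta_*$. Put $c_i^\circ=(1-x_i\theta_k)_+$ on $\mathcal H_k$, and $c_i^\circ=0$ on the other sample types. Optimality gives
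$$\sum_{i\in\mathcal H_k}x_ic_i^\circ=0. \tag{5}$$

Let $\boldsymbol p^\circ$ have coordinates $a_k=1$, $b_k=\theta_k/2$ and $c_i^\circ$. Then $\|\boldsymbol p^\circ\|^2=O(n)$. Also $M_i(\boldsymbol p^\circ)\ge1$, with equality whenever $c_i^\circ>0$. By (5) and (P4), every $\boldsymbol p'$ satisfies
$$\Big|\langle\boldsymbol p',\boldsymbol p^\circ\rangle-\sum_ic_i^\circ M_i(\boldsymbol p')\Big|\le C\sigma_p\sqrt d\,\|\boldsymbol p'\|=o(\sqrt n)\|\boldsymbol p'\|. \tag{6}$$

Choose a constant $K_0\ge\max\{3,2\max_ic_i^\circ\}$, and set
$$L_t=\log(K_0+\gamma t),\qquad \boldsymbol r_t=\boldsymbol p^{(t)}-L_t\boldsymbol p^\circ .$$
We have $\|\boldsymbol r_0\|^2=O(n)$ and $\|\boldsymbol r_t\|=O(L\sqrt n)$. Also $\Delta L_t=(1+o(1))\gamma e^{-L_t}$, and these increments sum to $O(L)$. By (4), (6) and Lemma 1(c),
$$\langle\boldsymbol r_t,\Delta\boldsymbol p\rangle\le\gamma\sum_ig_i(u_i-L_t)+\delta\gamma\sum_ig_i(1+S_i),$$
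$$\Delta L_t\,\langle\boldsymbol r_t,\boldsymbol p^\circ\rangle=\gamma e^{-L_t}\Big[\sum_ic_i^\circ(u_i-L_t)+o(nL)\Big].$$
The error terms in both lines sum over time to $o(nL^2)$. By (4), $\sum_t\|\Delta\boldsymbol r_t\|^2=O(nL)$. Expanding $\Delta\|\boldsymbol r_t\|^2$ and summing gives
$$\|\boldsymbol r_T\|^2\le o(nL^2)+2\sum_{t<T}\gamma e^{-L_t}\sum_i\big(e^{L_t}g_i^{(t)}-c_i^\circ\big)\big(u_i^{(t)}-L_t\big).$$

To bound an inner summand, put $s=u_i-L_t$, so that $e^{L_t}g_i=1/(e^{-L_t}+e^s)$.

- If $s\ge0$, the summand is at most $se^{-s}\le1$.
- If $s\le-\log K_0$, then $e^{L_t}g_i\ge K_0/2\ge c_i^\circ$, and the summand is nonpositive.
- Otherwise it is at most $K_0\log K_0$.

The double sum is therefore $O(nL)$, and $\|\boldsymbol r_T\|^2=o(nL^2)$. Since $L_T=L+o(1)$,
$$\sum_i\big(S_i^{(T)}-Lc_i^\circ\big)^2=o(nL^2). \tag{7}$$
The hard-only samples with weak label $k$ are the correct samples of class $k$ and the flipped samples of class $-k$. The second claim now follows from (7), Lemma 1(b) and the law of large numbers.

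By (7) and Lemma 3, all but $o(n)$ samples have $S_i=Lc_i^\circ+o(L)$ and $u_i\ge L-o(L)$. For such an $i\in\mathcal H_k$ with $c_i^\circ>0$, Lemma 1(c) gives
$$x_i\big(2b_k^{(T)}-\theta_kL\big)\ge-o(L).$$
There are $\Omega(n)$ flipped samples, each with $c_i^\circ\ge1$. By (5) and boundedness of $c_i^\circ$, there are also $\Omega(n)$ correct samples with $c_i^\circ>0$. The last inequality thus holds with both signs of $x_i$, which proves the first claim. ∎

### B.6 Test Noise and Proof of Theorem 1

Write fresh noise as $\boldsymbol\xi=\sigma_p\boldsymbol\zeta$, and let $\boldsymbol\Pi$ project onto the span of the training noise patches. Set
$$\boldsymbol U_{k,j}=\sigma_p(\boldsymbol P_\perp-\boldsymbol\Pi)\boldsymbol w_{k,j}^{(0)},\qquad \boldsymbol Y_{k,j}=\sigma_p\boldsymbol\Pi\boldsymbol w_{k,j}^{(T)} .$$
Then $F(\boldsymbol\xi)=F_{+1}(\boldsymbol\zeta)-F_{-1}(\boldsymbol\zeta)$, where $F_k(\boldsymbol\zeta)=\frac1m\sum_j\phi(\langle\boldsymbol U_{k,j}+\boldsymbol Y_{k,j},\boldsymbol\zeta\rangle)$.

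Training neither uses nor changes the $\boldsymbol U_{k,j}$. Given the data and the rest of the initialization, they are independent isotropic Gaussians of coordinate variance $\sigma_0^2\sigma_p^2$ in dimension $d'=d-4-n$.

By (G1), the vectors $\widetilde{\boldsymbol\xi}_i=\sigma_p\sqrt d\,\boldsymbol\xi_i/\|\boldsymbol\xi_i\|^2$ have Gram matrix $\boldsymbol I+o(1)$ in operator norm. By (2), (G2) and Lemma 1(b),
$$\Big\|\boldsymbol Y_{k,j}-\frac1{\sqrt d}\sum_{i:\tilde y_i=k}\rho_{k,j,i}\widetilde{\boldsymbol\xi}_i\Big\|=o\big(\sqrt{n/d}\big),\qquad \|\boldsymbol Y_{k,j}\|=O(s_1). \tag{8}$$

**Lemma 5** (Typical test noise). *For a wide student, with probability $1-o(1)$, there is a linear function $N(\boldsymbol\xi)$ with*
$$\mathbb E_{\boldsymbol\xi}|F(\boldsymbol\xi)-N(\boldsymbol\xi)|=o(s_1),\qquad \operatorname{Var}N=\frac1{4d}\sum_ic_i^2+o(s_1^2)=O(s_1^2).$$

*Proof.* Take $N=\frac1{2m}\sum_{k,j}k\langle\boldsymbol Y_{k,j},\boldsymbol\zeta\rangle$. Its variance follows from (8) and Lemma 2.

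Given $\boldsymbol\zeta$, the variables $\langle\boldsymbol U_{k,j},\boldsymbol\zeta\rangle$ are independent $\mathcal N(0,\varsigma^2)$, with $\varsigma=\sigma_0\sigma_p\|(\boldsymbol P_\perp-\boldsymbol\Pi)\boldsymbol\zeta\|$. For such a variable $Z$ and any $y$,
$$\operatorname{Var}\phi(Z+y)\le\varsigma^2,\qquad \Big|\mathbb E\phi(Z+y)-\frac\varsigma{\sqrt{2\pi}}-\frac y2\Big|\le\frac{y^2}\varsigma .$$
The second bound is Taylor's theorem, since the second derivative in $y$ is a Gaussian density. The constant terms cancel between the two classes.

Now average over $\boldsymbol\zeta$, noting that $\varsigma$ is independent of $\boldsymbol\Pi\boldsymbol\zeta$. This gives
$$\mathbb E_{\boldsymbol U,\boldsymbol\xi}|F(\boldsymbol\xi)-N(\boldsymbol\xi)|\le C\Big(\frac{s_0}{\sqrt m}+\frac{s_1^2}{s_0}\Big)=o(s_1),$$
because $m\ge d/n$ and $s_1\ll s_0\ll1$. Markov's inequality over $\boldsymbol U$ completes the proof. ∎

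**Lemma 6** (Rare test noise). *Fix $P_\alpha$ and a regular teacher, and let*
$$\Sigma^2=\frac{s_0^2}m+\frac{np_H\Psi_*L^2}{2d}=\frac{np_HL^2}{2d}(\Psi_*+\iota).$$
*With probability $1-o(1)$, for both classes and $s\asymp L$,*
$$-\log\Pr_{\boldsymbol\xi}\big(kF(\boldsymbol\xi)>s\big)=(1+o(1))\frac{s^2}{2\Sigma^2}.$$

*Proof.* For $\boldsymbol\omega\in[0,1]^m$, let $\boldsymbol\psi_k(\boldsymbol\omega)=\frac1m\sum_j\omega_j(\boldsymbol U_{k,j}+\boldsymbol Y_{k,j})$. Then
$$F_k(\boldsymbol\zeta)=\max_{\boldsymbol\omega}\langle\boldsymbol\psi_k(\boldsymbol\omega),\boldsymbol\zeta\rangle .$$

A $2m\times d'$ standard Gaussian matrix $\boldsymbol G$ satisfies $\|\boldsymbol G\boldsymbol G^\top-d'\boldsymbol I\|\le C(\sqrt{d'm}+m)$ with probability at least $1-2e^{-m}$ (Vershynin, 2018, Theorem 4.6.1). In inner products of the vectors $\boldsymbol\psi_k(\boldsymbol\omega)$, we may therefore treat the $\boldsymbol U_{k,j}$ as orthogonal with squared norm $\sigma_0^2\sigma_p^2d'$. The resulting error is at most
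$$C\sigma_0^2\sigma_p^2\big(\sqrt{d/m}+1\big)=o\big(\sigma_0^2\sigma_p^2(d/m+n)\big)=o(\Sigma^2).$$

For $\tilde y_i=k$, we have $0\le\frac1m\sum_j\omega_j\rho_{k,j,i}\le c_i$, with equality on the right at $\boldsymbol\omega=\boldsymbol 1$. By (8) and Lemma 4, uniformly in $\boldsymbol\omega$ and $\boldsymbol\omega'$,
$$\|\boldsymbol\psi_k(\boldsymbol\omega)\|\le(1+o(1))\Sigma,\qquad \|\boldsymbol\psi_k(\boldsymbol 1)\|=(1+o(1))\Sigma,\qquad |\langle\boldsymbol\psi_{+1}(\boldsymbol\omega),\boldsymbol\psi_{-1}(\boldsymbol\omega')\rangle|=o(\Sigma^2). \tag{9}$$
By chi-square tails and (8), also $\max_{k,j}\|\boldsymbol U_{k,j}+\boldsymbol Y_{k,j}\|=O(s_0)=o(1)$.

*Upper bound on the probability.* We have $kF(\boldsymbol\xi)\le F_k(\boldsymbol\zeta)$. The function $F_k$ has mean $o(1)$ and, by (9), Lipschitz constant at most $(1+o(1))\Sigma$. Gaussian concentration bounds the probability by $\exp(-(1-o(1))s^2/(2\Sigma^2))$.

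*Lower bound on the probability.* Let $\boldsymbol e$ be the unit vector along $\boldsymbol\psi_k(\boldsymbol 1)$. Write $\boldsymbol\zeta=Z\boldsymbol e+\boldsymbol\zeta'$, with $Z$ standard normal and $\boldsymbol\zeta'\perp\boldsymbol e$ independent of $Z$. For $Z\ge0$, (9) gives
$$F_k(\boldsymbol\zeta)\ge(1-o(1))\Sigma Z,\qquad F_{-k}(\boldsymbol\zeta)\le o(\Sigma)Z+F_{-k}(\boldsymbol\zeta').$$
The last term is nonnegative with mean $o(1)$, so it is at most $1$ with probability at least $1/2$. Therefore
$$\Pr\big(kF(\boldsymbol\xi)>s\big)\ge\tfrac12\,\Phi\big(-(1+o(1))s/\Sigma\big).$$
Since $s/\Sigma\to\infty$, this matches the upper bound. ∎

**Proof of Theorem 1.** Part (a) follows from Lemmas 3 and 4.

Up to $o(1)$, the signal patches of a test input contribute $2a_y$, $a_y+\alpha b_y$ or $2\alpha b_y$ to its margin. Because $\alpha_{\min}\theta_*<1$, Lemmas 3 and 4 show that each is at least $(\alpha_{\min}\theta_*-o(1))L$. Conversely, for each fixed $\varepsilon>0$, a test input is hard-only with $\alpha\le\alpha_{\min}+\varepsilon$ with constant probability. Lemma 6 bounds the error from both sides, and letting $\varepsilon\to0$ gives (b).

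For (c), the signal contributes $(\lambda\theta_*+o(1))L\sqrt{np_H/d}$. By Lemmas 4 and 5, the noise output divided by $L\sqrt{np_H/d}$ tends to $\mathcal N(0,\Psi_*/4)$. The error therefore tends to $\Phi(-2\lambda\theta_*/\sqrt{\Psi_*})$. ∎

### B.7 Proof of Theorem 2

**(a)** Let $r=\mathbb E[z\alpha]=\frac{R-1}{R+1}\mathbb E\alpha$. On $[0,1/\alpha_{\max}]$,
$$\Psi(\theta)=1-2r\theta+\theta^2\,\mathbb E\alpha^2 .$$
Hence $\theta_*\le1/\alpha_{\max}$ exactly when $r\le\mathbb E\alpha^2/\alpha_{\max}$, which is equivalent to $R\le R_*$. In that case $\theta_*=r/\mathbb E\alpha^2$ and $\Psi_*=1-r^2/\mathbb E\alpha^2$, giving the formula for $V$.

Suppose $R_{\mathsf A}>R_{\mathsf B}$ and $R_{\mathsf B}\le R_*$. At the minimizer for $\mathsf B$, the quadratic formula gives $\Psi_{\mathsf A}'<0$ and $\Psi_{\mathsf A}<\Psi_{\mathsf B}$. So $\mathsf A$ has strictly larger $\theta_*$ and strictly smaller $\Psi_*$. Theorem 1(b) then gives the comparison for every $\iota$.

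**(b)** For $\theta\ge0$,
$$\Psi(\theta)=\mathbb E(1-\alpha\theta)_+^2+\mathbb E\Big[q(\alpha)\big(4\alpha\theta+(\alpha\theta-1)_+^2\big)\Big]. \tag{10}$$
Since $P_\alpha$ has a density, $\Psi$ is $C^2$ on $(0,\infty)$, with $\Psi''>0$.

Replace $q$ by $q+s\varphi$, where $\varphi$ is a polynomial with $\mathbb E[\alpha\varphi]=0$. This preserves $R$ and adds $s\,\mathbb E[\varphi(\alpha)(\alpha\theta-1)_+^2]$ to $\Psi$. The implicit function theorem gives
$$\frac{d}{ds}\log V\Big|_{s=0}=-\mathbb E[\varphi G_q],\qquad G_q(\alpha)=(\alpha\theta_*-1)_+\Big(\frac{4\alpha}{\theta_*\Psi''(\theta_*)}+\frac{\alpha\theta_*-1}{\Psi_*}\Big).$$
The function $G_q$ vanishes for $\alpha\le1/\theta_*$ and is positive beyond that point. When $R>R_*$, this breakpoint lies strictly between $\alpha_{\min}$ and $\alpha_{\max}$.

Consider teachers $q(\alpha)=c-c'\alpha$. For a small fixed $c'>0$, an interval of values of $c$ gives regular teachers with $R\in I$. By (10), $\Psi'(\theta)$ strictly increases with $c$, so their breakpoints are distinct. Their functions $G_q$ are linearly independent in $L^2(P_\alpha)$: in a finite combination, only one term is nonzero just to the right of the smallest breakpoint.

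Let $w_1,\dots,w_J$ be the given weights, with $1$ and $\alpha$ added to the list. By linear independence, some $G_q$ lies outside their span. There is then a polynomial $\varphi$ with
$$\mathbb E[\varphi w_1]=\dots=\mathbb E[\varphi w_J]=0,\qquad \mathbb E[\varphi G_q]\ne0 .$$
Indeed, otherwise the last functional would be a linear combination of the others on all polynomials. Density of polynomials in $L^2(P_\alpha)$ would then put $G_q$ in the span.

For small $s\neq0$, both $q$ and $q+s\varphi$ are regular with negative derivative. They agree on the list and have different values. Finally, subtract a small positive constant from the flip probability of the one with smaller value. This strictly raises its accuracy and ratio, and by continuity its value stays smaller and its ratio stays in $I$.

**(c)** By (a), we may assume both ratios exceed $R_*$, so that both minimizers lie in $(1/\alpha_{\max},1/\alpha_{\min})$. For either teacher, put $f=\mathbb E[\alpha q]=\mathbb E\alpha/(1+R)$ and $c^\circ=(1-z\alpha\theta_*)_+$.

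Equation (10) gives $\Psi_*\ge4\theta_*f$. Using the optimality condition $\mathbb E[z\alpha c^\circ]=0$ twice,
$$\Psi_*=\mathbb E c^\circ\le\frac{\mathbb E[\alpha c^\circ]}{\alpha_{\min}}=\frac{2\,\mathbb E[q\alpha(1+\alpha\theta_*)]}{\alpha_{\min}}\le4\kappa\theta_*f .$$
Hence
$$\frac1{4\kappa\alpha_{\max}f}\le V\le\frac1{4\alpha_{\min}f}.$$
Since $f_{\mathsf A}\le f_{\mathsf B}$, we obtain $V_{\mathsf A}\ge V_{\mathsf B}/\kappa^2$.

Rescaling all strengths preserves $R$ and ratios of values. For the example we may therefore compute with $\alpha$ uniform on $\{1,\kappa\}$. Let $\mathsf B$ have flip probabilities $(1/4,0)$, and let $\mathsf A$ have constant flip probability $\bar q=1/(4+4\kappa)$. Both have $f=1/8$.

For $\kappa\ge2$, teacher $\mathsf B$ has $\theta_*=1/2$, $\Psi_*=3/8$ and $V=2/3$. For $\mathsf A$, on $[1/\kappa,1]$,
$$2\Psi(\theta)=1+\bar q-2\theta\big(1-(2+\kappa)\bar q\big)+\theta^2(1+\kappa^2\bar q).$$
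Thus $\theta_*\sim3/\kappa$, $\Psi_*\to1/2$ and $V_{\mathsf A}/V_{\mathsf B}\sim27/\kappa^2$.

For each $\kappa$, an arbitrarily small perturbation makes both teachers regular, with decreasing affine $q$, and gives $R_{\mathsf A}>R_{\mathsf B}$. The values vary continuously under this perturbation. ∎

### B.8 Proof of Theorem 3

We first record a sufficient condition for vanishing error. Under (M), Lemma 1(a), Lemma 2 and (G2) show that the signal patches of every hard-only test input contribute at least
$$cL\min\Big\{\frac{\alpha_{\min}}{\bar\alpha},\ \frac{n\alpha_{\min}^2}{\sigma_p^2d}\Big\}-o(s_1)$$
to its margin. By (1), the second term in the minimum is much larger than $\sqrt{n/d}$. By Lemma 5, the noise output has mean absolute value $O(s_1)$. By Lemma 3, the other two types have signal $\Omega(L)$, so their error tends to zero. Therefore
$$\text{(M) with }\ \bar\alpha/\alpha_{\min}\ll\sqrt{d/n}\quad\Longrightarrow\quad\mathrm{Err}\to0. \tag{11}$$

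**(a)** The hypothesis and (G4) give (M) with $\bar\alpha=\alpha_{\max}$. Apply (11).

**(b)** Call samples of strength $\alpha_{\max}$ strong and those of strength $\alpha_{\min}$ faint. The faint fraction tends to one. Under $\mathsf A$, each class has $\Theta(n/\kappa)\to\infty$ strong flipped samples in expectation. All other counts used below also have diverging means or are identically zero, so they concentrate.

In units of $np_H\alpha_{\min}/2$, each class has total hard-only strength $\sim1/(8q_0)$. Its flipped strength tends to $1/8$ under $\mathsf A$ and to $1/4$ under $\mathsf B$. This gives the stated ratios, both empirically and in the population.

*Teacher $\mathsf B$.* Only faint samples are flipped, and among faint samples the correct-to-flipped ratio tends to $3$. Hence (M) holds with $\bar\alpha=\alpha_{\min}$. Lemma 3 shows that all labels are fitted, and (11) gives $\mathrm{Err}\to0$.

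*Teacher $\mathsf A$.* Here (M) holds with $\bar\alpha=\alpha_{\max}$. All labels are fitted, and $a_k,b_k\ge0$ throughout training.

A correctly labeled sample therefore has $u_i\ge(1-\delta)S_i-\delta$. Once $S_i\ge2L$, its gradient weight is at most $e^{-L}$, and the rest of training adds at most $1$ to $S_i$. So every correctly labeled sample has $S_i^{(T)}\le3L$.

The last identity in (4), together with $b_k\ge0$, now gives
$$\sum_{i\in\mathcal F_k}\alpha_iS_i^{(T)}\le3L\sum_{i\in\mathcal H_k\cup\mathcal O_k}\alpha_i\le\frac{CLn\alpha_{\min}}{q_0}.$$
The strong flipped samples have total strength $\Omega(n\alpha_{\min})$, so one of them has $S_i^{(T)}=O(L/q_0)$. Its final margin is positive, and Lemma 1(c) gives
$$0\le2\alpha_{\max}b_k^{(T)}\le(1+\delta)S_i^{(T)}+\delta=O(L/q_0).$$
The signal patches of a faint hard-only input thus contribute $O(L/(\kappa q_0))=o(s_1)$ in absolute value.

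The same bound applies to faint hard-only training samples. By Lemma 3, $\Omega(n)$ of them have $u_i\ge L-2\log L$, and hence $c_i\ge L/2$. Lemma 5 then shows that the noise output is within $o(s_1)$, in mean, of a centered Gaussian with standard deviation $\Theta(s_1)$.

The error on faint hard-only inputs therefore tends to $1/2$. Strong inputs have vanishing probability, and the error on the other two types tends to zero. Hence $\mathrm{Err}\to p_H/2$. ∎
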